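# When Is Sorting Enough?

Claude

*Autonomous unpublished manuscript*

## The Limits of Non-Reorderability in Troubleshooting with Postponed System Test

**Abstract.** When the system test may be postponed, repair actions are performed in groups with one test per group. We study this scenario for a single fault and independent actions with repair probabilities $P_\alpha$ and costs $C_\alpha$. Ottosen and Jensen showed that sorting the actions and optimally partitioning the list is optimal in non-reorderable models. These are the models in which no pair of actions has a positive *elasticity* $\log(P_\alpha/P_\beta)/\log(C_\alpha/C_\beta)$.

We determine how far this condition on the elasticities can be relaxed. Sorting by $P/C$ remains optimal if no elasticity lies in $(1/2,2)$. For every value in that interval we construct a model on which every order that keeps identical actions together fails. If all elasticities are at distance at least $1/\kappa$ from 1, where $\kappa\ge2$, a different algorithm solves models with $n$ actions in $2^{O(\kappa\log^2\kappa)}n^7$ arithmetic operations. Under the Exponential Time Hypothesis the exponent cannot be lowered to $o(\kappa)$. In particular, if $P_\alpha$ is proportional to $C_\alpha^\lambda$, the problem is polynomial for every fixed $\lambda\ne1$, although it is NP-hard for $\lambda=1$.

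## Introduction

Suppose that your machine has broken down and that checking whether it works is expensive. You may then want to try several repairs before each check. If the cheaper repairs are also the more promising ones, the order is obvious and you only have to place the checks. Often, however, a more expensive repair is also more likely to succeed. We ask how much of this conflict can be allowed before sorting fails, and how much before the problem becomes intractable.

The scenario was studied by Ottosen and Jensen (2010), who solved the conflict-free case and conjectured NP-hardness. The conjecture was confirmed by Lín (2011). The scenario corresponds to single-machine serial batching with total weighted completion time (Lín, 2015), which is strongly NP-hard (Albers and Brucker, 1993). Partitioning the $P/C$ order gives a 2-approximation for that problem (Bein et al., 2007).

Exact algorithms are known for equal weights (Coffman et al., 1990), equal processing times (Albers and Brucker, 1993), and two job types (Hochbaum and Landy, 1997). For a variant with a prescribed batch size, Yuan et al. (2007) solve the conflict-free case and prove hardness when weights equal processing times. For unrestricted batch sizes, we know of no earlier polynomial class in which arbitrarily many actions may be pairwise in conflict.

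We keep the assumptions of Ottosen and Jensen: there is a single fault, different actions address different faults, repeating an action is useless, and no new faults are introduced. A model then consists of:

1. A set $\mathcal A$ of $n$ actions, each with a *weight* $P_\alpha>0$ and a cost $C_\alpha>0$.
2. A weight $q\ge0$ for the event that no action succeeds.
3. A cost $C_D>0$ of testing the system.

The weights become probabilities when divided by their sum. Scaling all weights, or all costs, does not change which sequences are optimal, so we do not normalize. In statements about running time all numbers are rational.

For a set $A$ of actions, $P_A$ and $C_A$ denote the sums over $A$. We write $C_{A+D}=C_A+C_D$ and $\mathrm{ef}(A)=P_A/C_{A+D}$. A *troubleshooting sequence* is an ordered partition $s=\langle A_1,\dots,A_\ell\rangle$ of $\mathcal A$ into *compound actions*, and $\mathrm{pos}(\alpha)=i$ means $\alpha\in A_i$. A sequence is *optimal* if it minimizes the expected cost of repair

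$$\mathrm{ECR}(s)=\sum_{i=1}^{\ell}C_{A_i+D}\Big(q+\sum_{j\ge i}P_{A_j}\Big).$$

A sequence is *consistent* with an order of $\mathcal A$ if $\mathrm{pos}$ is non-decreasing along that order. We put $r_\alpha=P_\alpha/C_\alpha$. A *$P/C$ order* lists the actions by non-increasing $r_\alpha$.

**Definition 1.** The *elasticity* of two actions with different costs is

$$\mathrm{el}(\alpha,\beta)=\frac{\log(P_\alpha/P_\beta)}{\log(C_\alpha/C_\beta)}.$$

For $\Gamma\subseteq\mathbb R$, a *$\Gamma$-model* is a model in which all elasticities belong to $\Gamma$. The *non-reorderable* models are the $(-\infty,0]$-models.

Our starting point is the following.

**Theorem 1** (Ottosen and Jensen (2010)).

(a) *In an optimal sequence, $\mathrm{ef}(A_1)\ge\dots\ge\mathrm{ef}(A_\ell)$.*

(b) *The best sequence consistent with a given order can be found in $O(n^3)$ operations.*

(c) *A non-reorderable model has an optimal sequence consistent with the order of descending efficiency, which in such a model is a $P/C$ order.*

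The next example shows what can go wrong without the hypothesis of (c).

**Example 1.** Let $C_D=1$ and $q=0$, and take the following actions.

| | $P$ | $C$ | $P/C$ |
|---|---|---|---|
| $\alpha$ | 0.34 | 3 | 0.113 |
| $\beta$ (three copies) | 0.22 | 2 | 0.110 |

The elasticity is about 1.07. The best of the eight partitions of $\langle\alpha,\beta,\beta,\beta\rangle$ has ECR 7.96, whereas

$$\mathrm{ECR}(\langle\{\beta,\beta\},\alpha,\beta\rangle)=5+0.56\cdot4+0.22\cdot3=7.90.$$

We first show that this behaviour occurs exactly for elasticities in $(1/2,2)$. We then give an exact algorithm for elasticities bounded away from 1, and a nearly matching lower bound.

## An Exact Ordering Rule

In this section we find the pairs of actions that may have to be performed out of $P/C$ order. Given a sequence and indices $x<y$, we write

$$W=\sum_{i=x}^{y-1}P_{A_i},\qquad T=\sum_{i=x+1}^{y}C_{A_i+D}.$$

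For swaps, the following formula is Lemma 3 of Ottosen and Jensen (2010).

**Lemma 1.** *Suppose that actions are moved between $A_x$ and $A_y$ so that a net weight $p$ and a net cost $c$, of any signs, pass from $A_x$ to $A_y$. Then the ECR changes by $pT-cW+pc$. In particular, an optimal sequence satisfies*

$$C_R(W-P_R)\le P_RT\quad(R\subseteq A_x),\qquad P_R(T-C_R)\le C_RW\quad(R\subseteq A_y).$$

*Proof.* The ECR is bilinear in the weights and the costs. The change in weights alone contributes $pT$, the change in costs alone contributes $-cW$, and the mixed terms contribute $pc-pc+pc$. Here an emptied compound action keeps its test. Deleting that test cannot increase the ECR, so the inequalities follow by moving $R$. □

Fix a $P/C$ order and number the actions along it by $\mathrm{rank}(\alpha)\in\{1,\dots,n\}$.

**Definition 2.** An *inversion* is a pair $(\alpha,\beta)$ with $\mathrm{rank}(\alpha)<\mathrm{rank}(\beta)$ and $\mathrm{pos}(\alpha)>\mathrm{pos}(\beta)$. A sequence is *canonical* if it maximizes $\sum_\alpha\mathrm{rank}(\alpha)\,\mathrm{pos}(\alpha)$ among the optimal sequences. An action is *larger* than another if it has both strictly greater weight and strictly greater cost.

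For an inversion $(\alpha,\beta)$ we always take $x=\mathrm{pos}(\beta)$ and $y=\mathrm{pos}(\alpha)$ in $W$ and $T$, and we put $z=r_\alpha/r_\beta\ge1$. In calculations we scale so that

$$P_\beta=C_\beta=1,\qquad P_\alpha=u,\qquad C_\alpha=v,\qquad z=u/v.$$

Then $W\ge1$ and $T\ge v+C_D$.

**Lemma 2.** *In every inversion $(\alpha,\beta)$ of a canonical sequence, one action is larger than the other. Moreover:*

(a) *If $\alpha$ is larger, then $(z-1)(T-C_\alpha+C_\beta)<C_\alpha-C_\beta$.*

(b) *If $\beta$ is larger, then $(z-1)(W-P_\beta+P_\alpha)<P_\beta-P_\alpha$.*

*Proof.* Lemma 1 with $R=\{\beta\}$ and with $R=\{\alpha\}$ gives

$$W\le T+1,\qquad T-v\le W/z.\tag{1}$$

Swapping $\alpha$ and $\beta$ increases the sum in Definition 2, so it must strictly increase the ECR. By Lemma 1 this says

$$(u-1)(T-v+1)<(v-1)W.\tag{2}$$

Inequality (2) excludes $v\le1\le u$. Since $u\ge v$, either $u\ge v>1$ or $v\le u<1$.

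In the first case, insert $W\le(T-v+1)+v$ into (2). We get $(u-v)(T-v+1)<v(v-1)$, and division by $v$ gives (a).

In the second case, (1) and (2) give $(1-v)W<(1-u)(W/z+1)$. Multiplying by $z$ and rearranging,

$$(z-1)W<z(1-u).\tag{3}$$

Subtracting $(z-1)(1-u)$ from both sides gives (b). □

**Theorem 2.** *In any model, every inversion of a canonical sequence consists of two actions with different costs and with elasticity in $(1/2,2)$.*

*Proof.* If $\alpha$ is larger, Lemma 2(a) and $T\ge v$ give $z<v$. Thus $1<v\le u<v^2$, and the elasticity lies in $[1,2)$. If $\beta$ is larger, Lemma 2(b) and $W\ge1$ give $(z-1)u<1-u$. Thus $u^2<v\le u<1$, and the elasticity lies in $(1/2,1]$. □

**Corollary 1.** *If no elasticity lies in $(1/2,2)$, then an optimal partition of any $P/C$ order is an optimal sequence, for all $C_D$ and $q$.*

**Remark.** Non-reorderability asks that some order sorts both $P$ and $1/C$. Corollary 1 only asks that some order sorts both $P^2/C$ and $P/C^2$. Ordering rules that involve powers of the processing times are known for scheduling with non-linear cost and no batching; see Bansal et al. (2017).

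We now show that no further pair can be excluded in Theorem 2.

**Theorem 3.** *Let $r_\alpha\ge r_\beta$ and $\mathrm{el}(\alpha,\beta)\in(1/2,2)$. There is a model with at most three actions, including $\alpha$ and $\beta$, and possibly with $q>0$, in which every optimal sequence has $\mathrm{pos}(\beta)<\mathrm{pos}(\alpha)$.*

*Proof.* We scale as before and consider two cases.

Case 1: $u^2<v\le u<1$. Use only $\alpha$ and $\beta$, let $q=0$, and choose

$$\frac{u-v}{1-u}<C_D<\frac vu .$$

This is possible because $u^2<v$. Compared with $\langle\{\alpha,\beta\}\rangle$, the sequence $\langle\beta,\alpha\rangle$ changes the ECR by $uC_D-v<0$. The sequence $\langle\alpha,\beta\rangle$ changes it by $C_D-u>uC_D-v$. So $\langle\beta,\alpha\rangle$ is the only optimal sequence.

Case 2: $1<v\le u<v^2$. Choose $w$ with $(u-v)/(v-1)<w<v$, which is possible because $u<v^2$. Put $Q=u+w$, so that

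$$Q<v(w+1),\qquad Q<u+v.$$

Add an action $\gamma$ of weight $w$ and cost $\varepsilon$, and let $C_D=\varepsilon$ and $q=Q/\varepsilon$. Up to a term that does not depend on the sequence, the ECR is $\ell Q+I+O(\varepsilon)$. Here $I$ is the sum of $C_aP_b$ over all $a\in\{\alpha,\beta\}$ and $b\ne a$ with $\mathrm{pos}(a)\le\mathrm{pos}(b)$. The pair $\alpha,\beta$ always contributes at least $v$ to $I$.

For $\langle\{\gamma,\beta\},\alpha\rangle$ we have $\ell Q+I=3Q$. Every other sequence gives more:

- If $\ell=3$, then $I\ge v>0$.
- If $\ell=1$, then $I=Q+v(w+1)>2Q$.
- If $\ell=2$ and $\mathrm{pos}(\alpha)\le\mathrm{pos}(\gamma)$, then $I\ge vw+v>Q$.
- The remaining sequence $\langle\gamma,\{\alpha,\beta\}\rangle$ has $I=u+v>Q$.

The claim follows for small $\varepsilon$. □

This leaves open whether a different sorting key could do better than $P/C$. To settle that, we perturb a model of identical actions.

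**Lemma 3.** *Let all $n$ actions have weight and cost 1, and let $q=0$ and $C_D=d$. Give each slot $(i,k)$, where $i,k\ge1$, the price $k+id$. Say that a sequence occupies the slots $(i,k)$ with $k\le|A_i|$. Then its ECR is $n(n-1)/2$ plus the total price of the $n$ occupied slots.*

*Proof.* With $n_i=|A_i|$, the ECR is $\sum_{i\le j}n_in_j+d\sum_i in_i$. The first sum equals $n(n-1)/2+\sum_i n_i(n_i+1)/2$. □

**Theorem 4.** *For every $\lambda\in(1/2,2)$ there is a model with $q=0$ and $P=C^\lambda$ for all actions, in which no optimal sequence is consistent with an order that keeps identical actions together. If $\lambda$ is rational, the model can be taken rational.*

*Proof.* Choose a rational $d\in(0,1)$ with $1<\lambda(1+d)<2$, and let $\ell=\max(3,\lfloor1/d\rfloor+1)$. Then $(\ell-2)d<1<\ell d$. Start with $\ell+1$ copies of an action $\beta$ of weight and cost 1, and let $C_D=d$.

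Consider $\ell$ compound actions of sizes $(2,1,\dots,1)$. They occupy slots of price at most $\max(2+d,\,1+\ell d)$. Every other slot has price at least $\min(2+2d,\,1+(\ell+1)d)$, which is strictly more. By Lemma 3 these are the only optimal sizes.

Replace one copy by an action $\alpha$ of cost $1+\varepsilon$ and weight $(1+\varepsilon)^\lambda$. For small $\varepsilon>0$ the optimal sizes are unchanged. If $\alpha\in A_j$, the replacement raises the ECR by $\varepsilon\varphi_j+O(\varepsilon^2)$, where

$$\varphi_j=\lambda\sum_{i\le j}(|A_i|+d)+\sum_{i\ge j}|A_i|.$$

Now $\varphi_2-\varphi_1=\lambda(1+d)-2<0$, and $\varphi_{j+1}-\varphi_j=\lambda(1+d)-1>0$ for $2\le j<\ell$. Hence every optimal sequence has the form $\langle\{\beta,\beta\},\alpha,\beta,\dots,\beta\rangle$, with copies of $\beta$ strictly before and strictly after $\alpha$.

If $\lambda$ is rational, let $1+\varepsilon$ be a suitable power of a rational number close to 1. □

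## An Algorithm For Reorderable Models

Although sorting fails throughout $(1/2,2)$, we shall see that a canonical sequence departs from the $P/C$ order in few ways unless some elasticity is close to 1.

**Definition 3.** Let $\kappa\ge1$ be an integer. A set $X$ of actions is *$\kappa$-reorderable* if no pair in $X$ has elasticity in the interval $\big(\tfrac{\kappa}{\kappa+1},\tfrac{\kappa+1}{\kappa}\big)$.

This holds whenever all elasticities in $X$ are at distance at least $1/\kappa$ from 1. For Lemmas 4–8 we fix a canonical sequence and a $\kappa$-reorderable set $X\subseteq\mathcal A$. The actions outside $X$ are arbitrary. We put

$$K=\kappa+1,\qquad M=3K+\lceil K\log_2(3K^2)\rceil,\qquad L=\lceil2K\log_2K\rceil.$$

**Lemma 4.** *Let $\alpha,\beta\in X$ and $z=r_\alpha/r_\beta\ge1$. Then $C_\alpha/C_\beta\le z^\kappa$ and $P_\beta/P_\alpha\le z^\kappa$. Consequently the two costs differ by a factor of at most $z^K$, and so do the two weights.*

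*Proof.* We scale as before. If $v>1$, the elasticity is at least 1, hence at least $1+1/\kappa$. This gives $z=u/v\ge v^{1/\kappa}$. If $u<1$, the elasticity is positive and at most 1, hence at most $\kappa/(\kappa+1)$. This gives $v\le u^{1+1/\kappa}$, so $z\ge u^{-1/\kappa}$. In the other cases the respective bound is trivial. Finally, $u=zv$ and $1/v=z/u$. □

**Lemma 5.**

(a) *If $\gamma$ is the larger member of an inversion in $X$, then $T\le KC_\gamma$ and $W\le KP_\gamma$.*

(b) *If each of $\gamma,\gamma'$ is the larger member of some inversion in $X$ and $\mathrm{pos}(\gamma)\le\mathrm{pos}(\gamma')$, then $r_{\gamma'}\le K^2r_\gamma$.*

*Proof.* We prove (a) together with

$$r_\gamma/K\le\mathrm{ef}(A_{\mathrm{pos}(\gamma)})\le Kr_\gamma.\tag{4}$$

Part (b) then follows from Theorem 1(a). Let $(\alpha,\beta)$ be the inversion and put $R=A_{\mathrm{pos}(\gamma)}\setminus\{\gamma\}$. Lemma 4 implies $z>1$. We use the inequality $1-z^{-\kappa}\le\kappa(z-1)$.

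Case 1: $\gamma=\alpha$, so $r_\gamma=z$. By Lemma 4,

$$v-1\le v(1-z^{-\kappa})\le\kappa v(z-1).$$

Lemma 2(a) then gives $T+1\le Kv$, and (1) gives $W\le Kv\le Ku$. Since $C_{A_y+D}\le T$, we get $\mathrm{ef}(A_y)\ge z/K$. Since $T-C_R\ge v$, Lemma 1 gives $P_R\le C_RW/v\le KzC_R$. Hence $\mathrm{ef}(A_y)\le Kz$.

Case 2: $\gamma=\beta$, so $r_\gamma=1$. By Lemma 4, $1-u\le\kappa(z-1)$. Lemma 2(b) then gives $W\le K$, while (1) and (3) give

$$C_D\le T-v\le W/z\le\kappa.$$

In particular $T\le K$. Since $P_{A_x}\le W$, we get $\mathrm{ef}(A_x)\le K$. Since $W-P_R\ge1$, Lemma 1 gives $C_R\le KP_R$. Hence $C_{A_x+D}=1+C_D+C_R\le K(1+P_R)$, that is, $\mathrm{ef}(A_x)\ge1/K$. □

**Remark.** From here on we use optimality only through Lemmas 2 and 5. These remain true if the test costs are omitted from $T$. Then $T$ is the cost of the actions with position in $(x,y]$, and $W$ is the weight of the actions with position in $[x,y)$. In this form Lemmas 2, 4 and 5 are invariant under the following *mirror operation*: reverse the sequence, reverse the ranks, and interchange weights with costs. It therefore suffices to prove one of two mirrored statements.

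**Lemma 6.** *For each $\beta\in X$ there are at most $M$ inversions $(\alpha,\beta)$ in $X$ with $\alpha$ larger. For each $\alpha\in X$ there are at most $M$ inversions $(\alpha,\beta)$ in $X$ with $\beta$ larger.*

*Proof.* The statements are mirrored, and we prove the first. Scale so that $P_\beta=C_\beta=1$. List the actions in question as $\alpha_1,\dots,\alpha_h$ by non-decreasing position. We may assume $h\ge3K$. Put

$$z_j=r_{\alpha_j},\qquad\sigma_j=C_{\alpha_1}+\dots+C_{\alpha_j}\ge j,\qquad\tau_j=\ln(\sigma_j/K).$$

The inversion $(\alpha_j,\beta)$ has $T\ge\sigma_j$. Thus Lemma 2(a) gives $(z_j-1)\sigma_{j-1}\le C_{\alpha_j}$, that is, $\sigma_j\ge z_j\sigma_{j-1}$. Lemmas 5(a) and 4 give $\sigma_j\le KC_{\alpha_j}\le Kz_j^K$. For $j\ge2$ we therefore have

$$\tau_j-\tau_{j-1}\ \ge\ \ln z_j\ \ge\ \tau_j/K\ \ge\ \tau_{j-1}/K.\tag{5}$$

Let $t=3K$. Then $\tau_t\ge\ln3>1$ and $z_t\le\sigma_t=Ke^{\tau_t}$. By Lemma 5(b), $z_h\le K^2z_t$. Together with (5) this yields

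$$(1+1/K)^{h-t}\,\tau_t\le\tau_h\le K\ln z_h\le K(3\ln K+\tau_t)\le3K^2\tau_t.$$

Since $(1+1/K)^K\ge2$, we conclude that $h-t\le K\log_2(3K^2)$. □

We now fix one system test of the sequence, and let $S$ be the set of actions of $X$ performed before it. Identify $X$ with $\{1,\dots,|X|\}$ in rank order. Whenever $a<b$, $a\notin S$ and $b\in S$, the pair $(a,b)$ is an inversion. We call an action *heavy* if it is the larger member of such a pair, and *light* otherwise. For $0\le j\le|X|$ put

$$U_j=\{a\le j:a\notin S\},\qquad V_j=\{b>j:b\in S\}.$$

Then $S=(\{1,\dots,j\}\setminus U_j)\cup V_j$.

**Lemma 7.** *For some $j$, each of $U_j$ and $V_j$ consists of at most $M$ actions, all of them heavy.*

*Proof.* First, $\min(|U_j|,|V_j|)\le M$ for every $j$. Indeed, if both sets are non-empty, a cheapest action of their union is the smaller member of an inversion with every action of the other set, and Lemma 6 applies.

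Let $j^-$ be the last light action in $S$, or $0$ if there is none. Let $j^+$ be the first light action outside $S$, or $|X|+1$ if there is none. Then $j^-<j^+$, since otherwise one of the two would be heavy. For $j^-\le j<j^+$, all actions of $U_j\cup V_j$ are heavy.

Every action of $U_{j^-}$ forms an inversion with the light action $j^-$ and is thus larger than it. So $|U_{j^-}|\le M$ by Lemma 6. In the same way $|V_{j^+-1}|\le M$.

Take the largest $j\in[j^-,j^+-1]$ with $|U_j|\le M$. If $j=j^+-1$ we are done. Otherwise $|U_{j+1}|>M$, so $j+1\notin S$ and $|V_j|=|V_{j+1}|\le M$. □

This already leaves only $n^{O(M)}$ possibilities for $S$. The next lemma removes $M$ from the exponent of $n$.

**Lemma 8.** *Given only $\kappa$ and the ranked actions of $X$, one can list $2^{O(K\log^2K)}n^3$ sets among which is $S$. Each set takes $O(n+M+L)$ operations to produce.*

*Proof.* Take $j$ from Lemma 7. We describe $U_j$ by a short code, and the mirrored code describes $V_j$. The empty set gets a code of its own. Otherwise write $U_j=\{a_1<\dots<a_h\}$ with $h\le M$.

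We first show that $P_{a_1}\le K^{2K}P_{a_i}$ for every $i$.

- If $\mathrm{pos}(a_i)\le\mathrm{pos}(a_1)$, Lemma 5(b) gives $1\le r_{a_1}/r_{a_i}\le K^2$, and Lemma 4 applies.
- If $\mathrm{pos}(a_i)>\mathrm{pos}(a_1)$, take an inversion $(a_i,b)$ with $b\in S$ and $a_i$ larger. Then $\mathrm{pos}(b)<\mathrm{pos}(a_1)<\mathrm{pos}(a_i)$, so $P_{a_1}\le W\le KP_{a_i}$ by Lemma 5(a).

It follows that the integers

$$k_i=\Big\lceil\log_2\frac{P_{a_1}}{\min(P_{a_1},\dots,P_{a_i})}\Big\rceil$$

satisfy $0=k_1\le\dots\le k_h\le L$.

For $i\ge2$, let $N_i$ count the actions $b\in X$ with $a_{i-1}<b\le a_i$ and $P_b\ge2^{-k_i}P_{a_1}$. The action $a_i$ is counted, so it is the $N_i$-th action after $a_{i-1}$ that meets this weight threshold. Hence $U_j$ is recovered in one scan from the code

$$(a_1;\ k_2,\dots,k_h;\ N_2,\dots,N_h).$$

To bound $N_i$, let $a$ have least weight among $a_1,\dots,a_{i-1}$. Then $P_a\le2^{1-k_{i-1}}P_{a_1}$. Every counted action other than $a_i$ lies in $S$ and forms an inversion with $a$. By Lemma 6, at most $M$ of these are larger than $a$. The others are smaller than $a$. Applying Lemma 5(a) to one of them with least position shows that their total weight is at most $KP_a$. Each has weight at least $2^{-k_i}P_{a_1}$, so

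$$N_i\le1+M+2K\cdot2^{k_i-k_{i-1}}\le2M\cdot2^{k_i-k_{i-1}}.\tag{6}$$

There are at most $nM$ choices of $a_1$ and $h$, and then at most $2^{M+L}$ choices of the $k_i$. The product of the bounds (6) telescopes, which leaves at most $(2M)^M2^L$ choices of the $N_i$. This gives $2^{O(K\log^2K)}n$ codes.

We list all combinations of a value of $j$, a code for $U_j$ and a code for $V_j$, discarding those that cannot be decoded. □

Let $\mathrm{Candidates}(X,\kappa)$ be this list. It does not depend on the chosen test. Algorithm 1 runs the usual dynamic program over subsets (Held and Karp, 1962), restricted to such lists.

**Algorithm 1** Optimal sequence for a partition of $\mathcal A$ into $\kappa$-reorderable sets $X_1,\dots,X_g$

1. Let $\mathcal S$ consist of $\emptyset$, $\mathcal A$, and all unions $S_1\cup\dots\cup S_g$ with $S_i\in\mathrm{Candidates}(X_i,\kappa)$.
2. For all $S\subsetneq S'$ in $\mathcal S$, create an arc from $S$ to $S'$ of length $(C_{S'\setminus S}+C_D)(q+P_{\mathcal A\setminus S})$.
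3. Find a shortest path from $\emptyset$ to $\mathcal A$.
4. Return the successive differences along the path.

**Theorem 5.** *Given a partition of $\mathcal A$ into $g$ sets that are $\kappa$-reorderable, Algorithm 1 finds an optimal sequence in $2^{O(gK\log^2K)}n^{6g+1}$ arithmetic operations, where $K=\kappa+1$. For $g=1$ this is $2^{O(K\log^2K)}n^7$.*

*Proof.* Every path from $\emptyset$ to $\mathcal A$ describes a sequence, and its length is the ECR of that sequence. Apply Lemma 8 to each $X_i$ and each test of one canonical sequence. This shows that the canonical sequence is among the paths. The graph is acyclic, and it can be built and searched in $O(n|\mathcal S|^2)$ operations. □

For fixed $\kappa$ and $g$ all numbers involved have polynomial length, so the algorithm runs in polynomial time.

## A Lower Bound

We now show that the exponential dependence on $\kappa$ is needed. In Subset Sum we are given non-negative integers $b_1,\dots,b_m$ and $B$, and ask whether some subset of the $b_k$ has sum $B$. The problem is NP-complete. Under the Exponential Time Hypothesis (ETH) it cannot be decided in time $2^{o(m)}$ times a polynomial in the input length (Jansen et al., 2016).

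Hardness for proportional weights is familiar from the batching literature cited above. The purpose of the following reduction is to keep all elasticities at a distance of order $1/m$ from 1, on a side of our choice.

**Lemma 9.** *Let $\delta\in\{-\frac14,0,\frac14\}$. Subset Sum with $m$ numbers reduces in polynomial time to finding an optimal sequence in a model with $3m$ actions and $q=0$. If $\delta=0$, all elasticities equal 1. Otherwise $1-\mathrm{el}$ always has the sign of $\delta$, and*

$$\frac1{18m}\le|1-\mathrm{el}|\le\frac1{7m}.$$

*Proof.* Let $H=\sum_kb_k$. We may assume $H\ge1$ and $B\le H$. Put $b_k=0$ for $m<k\le3m$, and let

$$\lambda=\frac{2m}{2m+\delta},\qquad\varepsilon=\frac1{200m^2H}.$$

Action $k$ has cost $1+\varepsilon b_k$ and weight $1+\lambda\varepsilon b_k$. The test cost is $C_D=m+\delta+\varepsilon(2B-H)>0$.

*The optimal sizes.* First replace $\varepsilon$ by 0. Two compound actions of sizes $(2m,m)$ occupy slots of price at most $3m+\max(\delta,2\delta)$. Every other slot has price at least $3m+1+\min(\delta,3\delta)$. By Lemma 3, all other sizes give an ECR that is higher by at least $1/2$.

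For $\varepsilon=0$, every sequence has $\sum_iC_{A_i+D}\le7m^2$ and $\sum_iP_{A_i}=3m$. Restoring $\varepsilon$ changes the numbers $C_{A_i+D}$ by at most $4m\varepsilon H$ in total absolute value, and the numbers $P_{A_i}$ by at most $2\varepsilon H\le m$. The ECR thus changes by at most

$$7m^2\cdot2\varepsilon H+4m\varepsilon H\cdot4m=30m^2\varepsilon H<1/4.$$

So every optimal sequence still has sizes $(2m,m)$.

*The optimal split.* Let $\langle A_1,A_2\rangle$ have these sizes and let $b=\sum_{k\in A_1}b_k$. Because of the $2m$ added zeros, $b$ ranges over exactly the subset sums of $b_1,\dots,b_m$. With $E=2m+\delta+\varepsilon B$ we have

$$P_{A_1}=\lambda\big(E+\varepsilon(b-B)\big),\qquad C_{A_2+D}=E-\varepsilon(b-B).$$

Therefore

$$\begin{aligned}\mathrm{ECR}(\langle A_1,A_2\rangle)&=(C_{\mathcal A}+2C_D)P_{\mathcal A}-P_{A_1}C_{A_2+D}\\&=(C_{\mathcal A}+2C_D)P_{\mathcal A}-\lambda E^2+\lambda\varepsilon^2(b-B)^2.\end{aligned}$$

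An optimal sequence has $b=B$ if and only if the Subset Sum instance is solvable.

*The elasticities.* All actions lie on the line $P=1+\lambda(C-1)$, with $1\le P\le2$. Apply the mean value theorem to $\log P$ as a function of $\log C$. It shows that each elasticity equals $\lambda C/P$ at an intermediate point of the line. At that point

$$1-\mathrm{el}=\frac{1-\lambda}{P}=\frac{\delta}{(2m+\delta)P},$$

which gives the stated sign and bounds. □

**Theorem 6.** *Assume ETH. No algorithm finds optimal sequences for $\kappa$-reorderable models in time $2^{o(\kappa)}$ times a polynomial in the input length. This holds even if $q=0$ and all elasticities are at distance at least $1/\kappa$ from 1.*

*Proof.* Use Lemma 9 with $\delta=\pm\frac14$ and $\kappa=18m$. Such an algorithm would decide Subset Sum in time $2^{o(m)}$ times a polynomial. □

## Results

We can now classify the ways of widening the range $(-\infty,0]$ of Ottosen and Jensen.

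**Theorem 7.** *Let $\Gamma$ be a fixed finite union of intervals with rational or infinite endpoints, where single points count as intervals.*

1. *If $\Gamma$ is disjoint from $(1/2,2)$, an optimal partition of a $P/C$ order is optimal in every $\Gamma$-model. Otherwise some $\Gamma$-model has no optimal sequence consistent with any order that keeps identical actions together.*
2. *If 1 is not in the closure of $\Gamma$, optimal sequences for $\Gamma$-models can be found in $O(n^7)$ arithmetic operations. Otherwise the problem is NP-hard.*

*Proof.* Part 1 is Corollary 1 together with Theorem 4. If 1 is not in the closure of $\Gamma$, all $\Gamma$-models are $\kappa$-reorderable for one fixed $\kappa$, and Theorem 5 applies. Otherwise $\Gamma$ contains $\{1\}$, or $(1-\eta,1)$, or $(1,1+\eta)$ for some $\eta>0$. Use Lemma 9 with $\delta=0$, $\frac14$ or $-\frac14$ respectively. In the last two cases, first pad the instance with zeros so that $1/(7m)<\eta$. □

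For repair probabilities proportional to $C^\lambda$, with $\lambda$ fixed, we obtain the following table.

| Exponent | Sorting and partitioning | Complexity |
|---|---|---|
| $\lambda\le0$ | optimal (Ottosen and Jensen, 2010) | polynomial |
| $0<\lambda\le1/2$ or $\lambda\ge2$ | optimal with the $P/C$ order | polynomial |
| $1/2<\lambda<2$, $\lambda\ne1$ | can fail | polynomial |
| $\lambda=1$ | can fail | NP-hard |

Since Theorem 5 allows several sets, we can also classify restrictions on individual actions. A *catalogue* is a finite union of convex regions of the quadrant $C,P>0$, each defined by finitely many rational linear inequalities. Points, segments and half-lines count as regions. A model is *drawn from* the catalogue if every pair $(C_\alpha,P_\alpha)$ of cost and unnormalized weight belongs to it.

**Theorem 8.** *Fix a catalogue. Finding optimal sequences for models drawn from it is NP-hard if it contains a non-degenerate segment of a line through the origin, or a half-line of positive finite slope. Otherwise the problem is solvable in polynomial time.*

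*Proof.* Suppose that the catalogue contains neither. Then no region is two-dimensional. Points, vertical regions and regions of non-positive slope are non-reorderable. Any other region lies on a line $P=aC+c$ with $a>0$ and $c\ne0$, and $P$ is bounded on it. As in Lemma 9, each elasticity within the region satisfies $1-\mathrm{el}=c/P$ at some point of the region, and this is bounded away from 0. So Theorem 5 applies with fixed $\kappa$ and $g$.

Suppose next that the catalogue contains a segment of a line through the origin. Because the regions are rational, we can choose such a segment with a rational interior point $(C_0,P_0)$. Take the model of Lemma 9 with $\delta=0$, and multiply its costs by $C_0$ and its weights by $P_0$. Since $\varepsilon b_k\le1/(200m^2)$, all actions lie on the segment once $m$ has been padded to a large enough value.

In the remaining case the catalogue contains a half-line of a rational line $P=aC+c$ with $a>0$ and $c\ne0$. Let $\delta=\pm\frac14$ have the sign of $c$. Let $(C_0,P_0)$ be the point of the line with

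$$P_0=\frac{c}{1-\lambda}=\frac{c(2m+\delta)}{\delta}.$$

For large $m$ this point lies on the half-line. After scaling as before, the actions lie on the half-line that starts at $(C_0,P_0)$ and has slope $\lambda P_0/C_0=(P_0-c)/C_0=a$. They therefore belong to the catalogue. □

For instance, models with weights $P=C+1$ are polynomial under any fixed upper bound on the action costs, and NP-hard without such a bound.

## Conclusion And Further Research

The optimality theorem for non-reorderable models has two separate limits in terms of elasticities. Sorting extends exactly to the elasticities outside $(1/2,2)$. Polynomial solvability extends to every range bounded away from 1 and, among finite unions of intervals, no further unless P = NP. An elasticity near 1 means that two actions are much closer in $P/C$ than in cost. This fits the experiments of Ottosen and Jensen, where models with close efficiencies were the difficult ones.

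Our upper and lower bounds differ by a factor $\log^2\kappa$ in the exponent, and we have not tried to optimize the factor $n^7$. The reduction uses numbers written in binary, so it does not decide which of the hard classes are strongly NP-hard. We also leave open the classification of curved catalogues that touch a line through the origin.

## References

S. Albers and P. Brucker. The complexity of one-machine batching problems. *Discrete Applied Mathematics*, 47:87–107, 1993.

N. Bansal, C. Dürr, N. K. Thang, and Ó. C. Vásquez. The local–global conjecture for scheduling with non-linear cost. *Journal of Scheduling*, 20:239–254, 2017.

W. Bein, J. Noga, and J. Wiegley. Approximation for batching via priorities. *Scientific Annals of Computer Science*, 17, 2007.

E. G. Coffman, M. Yannakakis, M. J. Magazine, and C. Santos. Batch sizing and job sequencing on a single machine. *Annals of Operations Research*, 26:135–147, 1990.

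M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics*, 10:196–210, 1962.

D. S. Hochbaum and D. Landy. Scheduling with batching: two job types. *Discrete Applied Mathematics*, 72:99–114, 1997.

K. Jansen, F. Land, and K. Land. Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics*, 30:343–366, 2016.

V. Lín. Extensions of decision-theoretic troubleshooting: cost clusters and precedence constraints. In *Symbolic and Quantitative Approaches to Reasoning with Uncertainty*. Springer, 2011.

V. Lín. Scheduling results applicable to decision-theoretic troubleshooting. *International Journal of Approximate Reasoning*, 56:87–107, 2015.

T. J. Ottosen and F. V. Jensen. *When To Test? Troubleshooting with Postponed System Test*. Technical Report 10-001, Department of Computer Science, Aalborg University, 2010.

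J. J. Yuan, Y. X. Lin, T. C. E. Cheng, and C. T. Ng. Single machine serial-batching scheduling problem with a common batch size to minimize total weighted completion time. *International Journal of Production Economics*, 105(2):402–406, 2007.
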